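# A SHARP TRAINING LIMIT FOR FUZZY SYSTEMS BUILT BY COMPETITIVE LEARNING WITH SQUARE-SUMMABLE GAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fuzzy rules can be generated by adaptive vector quantization (online k-means) of input-output data. We determine when this gives a consistent regression estimator. The data are i.i.d., the $N$ inputs have a density bounded below on a cube, and the regression surface is $C^1$. The $m\to\infty$ quantization vectors are seeded from the sample and trained with square-summable gains of total size $T$. The system that counts all vectors equally is consistent for every such law with bounded output if and only if $T=o(m^{1+2/(N+1)})$. Weighting each rule by its share of the data removes this limit when the output has finite variance. That remedy fails under symmetric $\alpha$-stable noise with $1<\alpha<2$, if $m$ is nondecreasing and at most a small power of $T$. Along a subsequence of sample sizes the vectors then leave a ball of fixed size empty, and the weighted system with vanishing widths is inconsistent for every strictly convex surface.

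**Index terms**—fuzzy systems, competitive learning, vector quantization, nonparametric regression, consistency, impulsive noise

## I. INTRODUCTION AND MOTIVE

Additive fuzzy systems with Gaussian membership functions are universal approximators (Wang and Mendel [17]). Landajo [12] showed that they can also learn from noisy data. Given a known bound on the surface and its gradient, systems fitted by least squares or least absolute deviations are consistent, however the number of rules tends to infinity.

Those estimators require a global optimization. Many rule bases are instead produced by self-organizing procedures, such as Kosko's adaptive vector quantization (AVQ) of the input-output space [10], [11, Chapter 8]. Landajo conjectured that these procedures are also consistent under suitable protocols for the number of rules, and left the proof as an open problem. We take up this problem for AVQ.

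Three lines of work bear on it. *First*, AVQ with a fixed number of vectors is a stochastic gradient method. Its convergence to stationary points has been studied by Kosko [10], Pagès [14] and Dasgupta et al. [6], and its constant-gain version by Bouton and Pagès [3]. Consistency, however, requires a growing number of vectors.

*Secondly*, much is known about globally optimal codebooks. They give consistent partitioning classifiers (Lugosi and Nobel [13]). For data with density $p$ in $\mathbb R^D$, their vectors have limiting density proportional to $p^{D/(D+2)}$ (Zador [18], Graf and Luschgy [7]). This suggests that counting vectors may misrepresent the data. It does not decide the matter, because AVQ starts from vectors distributed like the data and need not approach a global optimum.

*Finally*, Caglioti et al. studied the deterministic gradient flow with many vectors, in one dimension [4] and near the hexagonal lattice for the uniform planar density [5]. The associated continuum equation is analyzed in [8]. To our knowledge it has not been derived from disordered initial codebooks in any dimension $D\ge2$, which is the situation in regression.

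We work with i.i.d. data, vectors seeded from the sample, and square-summable gains. Our main result, Theorem 1, identifies exactly the protocols under which counting the vectors is consistent for all bounded laws of a standard regression class, for any number of inputs. Theorem 2 shows that frequency weights make every protocol consistent under finite variance. Theorem 3 shows that this is false under impulsive noise, for laws on which the robust estimator of [12] is consistent.

Section II describes the algorithm, Section III states the results, and Section IV concludes. All proofs are in the Appendix.

## II. SELF-ORGANIZATION AND MODEL-FREE ESTIMATION

Let $X=[-1,1]^N$ and $D=N+1$. We observe $z_t=(x_t,y_t)\in X\times\mathbb R$ for $t=1,\dots,n$, and wish to estimate $\theta^*(x)=E(y\mid x)$. The Euclidean norm is $|\cdot|$, and the sup-norm on $X$ is $\|\cdot\|$.

### A. Adaptive Vector Quantization

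A *codebook* is a list $w=(w_1,\dots,w_m)$ of vectors $w_j=(\xi_j,\beta_j)\in X\times\mathbb R$. The *winner* $q(z)$ of a point $z$ is the vector nearest to it, with ties going to the lowest index.

AVQ starts from $w_j(0)=z_j$, $j\le m$. At step $t\ge1$ it finds the index $J$ of the winner of $z_{m+t}$ and sets
$$w_J(t)=w_J(t-1)+\gamma_t\,[z_{m+t}-w_J(t-1)].$$
The other vectors do not move. With $n$ observations the final codebook is $w(n-m)$, and the *training time* is
$$T_n=\gamma_1+\dots+\gamma_{n-m}.$$

### B. From Codebooks to Fuzzy Rule Bases

Each final vector gives the rule "if $x$ is near $\xi_j$, then $y$ is near $\beta_j$." With weights $a_j$, width $\sigma$ and $K(v)=e^{-|v|^2/2}$, the output of the rule base is
$$\frac{\sum_j a_j\beta_jK((x-\xi_j)/\sigma)}{\sum_j a_jK((x-\xi_j)/\sigma)}.\tag{1}$$

Kosko weights a cell of the input-output space by the number of vectors in it, on the ground that the vectors should be distributed like the data. With one rule per vector, this means $a_j=1/m$. We call the result the *counting system* $\hat\theta_n$, and write $\rho_n=m^{-1}\sum_j\delta_{w_j}$.

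In the *weighted system* $\tilde\theta_n$, the weight $a_j$ is the fraction of the $n$ observations won by the $j$th final vector.

## III. MAIN RESULTS

### A. Heuristics and Definitions

On average, AVQ descends the quantization error. For bounded data this error starts at order at most $m^{-2/D}$, which limits the mean squared displacement of a vector to order $T_n/m^{1+2/D}$.

The difficulty is to show that the vectors really move on this time scale, and that they do not return. The force on a group of vectors depends on the shapes of their Voronoi cells, which are unknown. We therefore test the dynamics against a dilation of the inputs, for which the orientation of the cells does not matter. An input density proportional to $|x|^{-N-2}$ over many scales allows the dilation to be cut off at almost no cost. The result is a statistic of the codebook that is pushed upward whenever it is near its correct value.

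Widths will be chosen from the data as follows.

**Definition (Width Rule):** For $\varepsilon\ge0$ and $k\ge1$, let $\sigma(\varepsilon,k)$ be the smallest integer power of 2 that is at least $(\varepsilon+k^{-1/2})^{1/(N+2)}$. For the final codebook, put
$$\hat\varepsilon_n^{\,2}=\frac1m\sum_{j=1}^m|w_j-z_j|^2,\qquad \tilde\varepsilon_n^{\,2}=\frac1n\sum_{t=1}^n|q(z_t)-z_t|^2 .$$

### B. The Counting System (Bounded Data)

**Assumption 1.1 (Data-Generating Process):** The $z_t$ are i.i.d. with law $P$. The input law $\mu$ has a density bounded away from zero on $X$, $E|y|<\infty$, and $\theta^*\in C^1(X)$.

**Assumption 1.2 (Gains):** The gains are nonrandom, $0\le\gamma_t\le1$, and $Q=\sum_{t\ge1}\gamma_t^2<\infty$.

**Assumption 1.3 (Protocol):** The number $m=m(n)$ is nonrandom, $1\le m(n)\le n$, and $m(n)\to\infty$.

**Theorem 1:** Let $N\ge1$. Under Assumptions 1.2 and 1.3, the following are equivalent:

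(i) $T_n/m(n)^{1+2/(N+1)}\to0$.

(ii) For every $P$ with bounded support that satisfies Assumption 1.1, $\rho_n\to P$ weakly in probability.

(iii) For every such $P$ there are widths, possibly random, for which $\|\hat\theta_n-\theta^*\|\to0$ in probability.

If (i) holds, the width $\sigma(\hat\varepsilon_n,m)$ serves in (iii). If (i) fails, there are such a $P$, with a bounded density and $\theta^*\in C^\infty(X)$, and an $\varepsilon>0$ for which, along a subsequence,
$$\Pr\Big(\inf_{\sigma>0}\|\hat\theta_n-\theta^*\|\ge\varepsilon\Big)\to1 .$$

*Comments on Theorem 1*

Sieve methods usually require that the number of rules not grow too fast. Here it must not grow too slowly. For $\gamma_t=t^{-a}$ with $1/2<a<1$, condition (i) reads
$$m(n)\big/n^{(1-a)(N+1)/(N+3)}\to\infty .$$
Consistent protocols with $m\ll n$ therefore exist, as conjectured in [12]. The freedom to use any $m(n)\to\infty$, which the estimators of [12] enjoy, is lost.

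**Remark 1:** Under (i) the proof gives $\hat\varepsilon_n\to0$ in probability. The counting system is thus consistent for all these laws only when training leaves a typical vector asymptotically where it was seeded.

**Remark 2:** The equivalence of (i) and (ii) is a statement about online k-means in any dimension $D\ge2$. It identifies $m^{1+2/D}$ as the exact worst-case time scale on which a codebook ceases to be distributed like its data.

### C. The Weighted System (Finite Variance)

**Theorem 2:** Suppose Assumptions 1.1–1.3 hold and $Ey^2<\infty$. Then, with the weights of the weighted system, $\sum_ja_j\delta_{w_j}\to P$ weakly in probability. With the width $\sigma(\tilde\varepsilon_n,n)$, also $\|\tilde\theta_n-\theta^*\|\to0$ in probability.

**Remark 3:** No bound on $\theta^*$ or its gradient needs to be known. Lemma A.1 also covers the nearest-neighbor clustering scheme of Wang [16, Chapter 6]. That scheme keeps the outputs and replaces each input by a cluster center within a radius $r_n$. For the same laws, it is consistent with width $\sigma(r_n,n)$ whenever $r_n\to0$.

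### D. Impulsive Noise

**Assumption 3.1 (Noise):** $y=\theta^*(x)+e$, where $e$ is independent of $x$ and has mean zero. Its density $g$ is positive and real-analytic, and for some $\alpha\in(1,2)$,
$$-s\,g'(s)/g(s)\to1+\alpha\quad\text{as }|s|\to\infty .$$

Symmetric $\alpha$-stable laws [19, Chapter 2] and Student laws with $\alpha$ degrees of freedom qualify.

**Theorem 3:** Suppose Assumptions 1.1–1.3 and 3.1 hold. There exist $\kappa>0$, depending only on $\alpha$, and $r_0>0$ and a compact set $B_0\subset X\times\mathbb R$, depending only on $P$, with the following property. If $m(n)$ is nondecreasing and $m(n)\le T_n^{\kappa}$ for large $n$, then:

(a) Along some nonrandom subsequence, almost surely, the final codebook eventually misses a ball of radius $r_0$ centered in $B_0$. Hence no choice of weights makes $\sum_ja_j\delta_{w_j}$ converge weakly in probability to $P$.

(b) If $\theta^*$ is strictly convex and the widths tend to zero in probability, then $\|\tilde\theta_n-\theta^*\|$ does not tend to zero in probability.

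*Comments on Theorem 3*

The radius of the hole does not depend on the number of rules. The tails draw vectors away from the region where most observations fall. For symmetric noise and a known bound on the surface and its gradient, the least absolute deviation estimator of [12, Theorem 3] is consistent under the same protocols. For tail index $\alpha>2$, Theorem 2 applies.

Blanchard et al. [2] exhibit failures of optimal k-means with a fixed number of centers under infinite variance. Theorem 3 concerns the online algorithm with a growing number of centers. Its key step, Lemma A.5, applies to every approximately stationary codebook. Kim and Kosko [9] use competitive learning under stable noise with modified dispersion and distance measures, whereas our result is for Euclidean AVQ.

## IV. CONCLUDING REMARKS AND FURTHER RESEARCH

For i.i.d. data and square-summable gains, AVQ does provide consistent fuzzy regression without global optimization. The counting system requires enough rules for the amount of training, and Theorem 1 says exactly how many. Frequency weights remove this requirement under finite variance, but not under the noise of Assumption 3.1.

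Several questions remain. We have not treated constant gains, dependent data, or the table look-up scheme also mentioned in [12]. The necessity part of Theorem 1 uses specially constructed laws, and does not say which individual laws fail beyond the limit. The exponent $\kappa$ in Theorem 3 is small, and we have not tried to optimize it.

## APPENDIX: MATHEMATICAL PROOFS

The letters $c,C$ denote positive constants that never depend on $m$ or $n$. For a codebook $w$, let $V_j$ be the set of points won by index $j$, and put
$$d(z)=\min_j|z-w_j|,\qquad u=\tfrac12d^2 .$$
Then $d$ is 1-Lipschitz and $\nabla u(z)=z-q(z)$ almost everywhere. For a Borel set $B$, define
$$U^B=\int_Bu\,dP,\qquad F_j^B=\int_{V_j\cap B}(z-w_j)\,dP,\qquad |F^B|^2=\sum_j|F_j^B|^2 .$$
We omit the superscript when $B=\mathbb R^D$.

A step with gain $\gamma$ moves the winner by $\Delta=\gamma(z-w_J)$. The conditional mean change of the codebook is therefore $\gamma F$. Evaluating the new codebook $w'$ on the old cells gives the standard descent inequality (cf. [6], [14])
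$$U^B(w')\le U^B(w)-\Delta\cdot F_J^B+\tfrac12P(V_J)|\Delta|^2 .\tag{A.1}$$

The first lemma says that a kernel estimator tolerates small displacements of the data.

**Lemma A.1:** Let Assumption 1.1 hold with $Ey^2<\infty$, and let $k\to\infty$. Let $z_1',\dots,z_k'\in X\times\mathbb R$ be random points with $k^{-1}\sum_i|z_i'-z_i|^2\le\varepsilon^2$, where $\varepsilon\to0$ in probability. Then their empirical law tends weakly to $P$ in probability. The system (1) built on them, with equal weights and width $\sigma(\varepsilon,k)$, tends uniformly to $\theta^*$ in probability.

**Proof of Lemma A.1:**

The first claim follows by testing against bounded Lipschitz functions. For the second, let $P_k$ be the empirical law of $z_1,\dots,z_k$, and put
$$h_{x,r}(x',y')=(y')^rK((x-x')/\sigma),\qquad r=0,1 .$$
We have
$$|h_{x,r}(z_i')-h_{x,r}(z_i)|\le|z_i'-z_i|\,[1+(1+|y_i|)/\sigma].$$
By Cauchy–Schwarz, the average over $i$ is $O_P(\varepsilon/\sigma)$, uniformly in $x$.

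Next, $K(v)=Ee^{i\omega\cdot v}$ for a standard Gaussian vector $\omega$. For fixed $\sigma$, the quantity $\sup_x|(P_k-P)h_{x,r}|$ is thus at most the average over $\omega$ of $|(P_k-P)(y^re^{-i\omega\cdot x/\sigma})|$. Its expectation is at most $Ck^{-1/2}$. The width rule has $O(\log k)$ possible values in $(0,1]$.

The averages of $h_{x,r}(z_i')$ therefore differ from $Ph_{x,r}$, uniformly in $x$, by
$$O_P(\varepsilon/\sigma+k^{-1/2}\log k)=o_P(\sigma^N).$$
Finally, $Ph_{x,0}\ge c\sigma^N$. Splitting the integral at $|x-x'|=\sqrt\sigma$ gives
$$|Ph_{x,1}/Ph_{x,0}-\theta^*(x)|\le C\sqrt\sigma+C\sigma^{-N}e^{-1/(2\sigma)} .$$
Since $\sigma\to0$ in probability, the claim follows. ∎

**Lemma A.2:** Let Assumption 1.2 hold and $Ey^2<\infty$, and put $e_m=EU(w(0))$. For every $t$,
$$EU(w(t))\le e^Qe_m,\qquad E\sum_j|w_j(t)-w_j(0)|^2\le C\Big(1+\sum_{s\le t}\gamma_s\Big)e_m .$$
Moreover $e_m\to0$, and $e_m\le Cm^{-2/D}$ if $P$ has bounded support.

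**Proof of Lemma A.2:**

Taking expectations in (A.1),
$$EU_t\le(1+\gamma_t^2)\,EU_{t-1}-\gamma_tE|F(t-1)|^2 .$$
Divide by $\prod_{s\le t}(1+\gamma_s^2)\le e^Q$ and sum. This gives $EU_t\le e^Qe_m$ and $\sum_s\gamma_sE|F(s-1)|^2\le e^Qe_m$.

The displacement $w(t)-w(0)$ is $\sum_{s\le t}\gamma_sF(s-1)$ plus a martingale. By Cauchy–Schwarz, the first part has second moment at most $(\sum_{s\le t}\gamma_s)e^Qe_m$. The martingale has second moment at most $\sum_s2\gamma_s^2EU_{s-1}\le2Qe^Qe_m$.

Next, $2e_m=E\min_{j\le m}|z_{m+1}-z_j|^2$, which tends to zero by dominated convergence. For bounded support we use the usual packing argument [1, Chapter 2]. Let $r_i$ be the nearest-neighbor distances among $z_1,\dots,z_{m+1}$. The open balls of radii $r_i/2$ about these points are disjoint, so $\sum_ir_i^D\le C$. Since $D\ge2$, Jensen's inequality and exchangeability give $e_m\le Cm^{-2/D}$. ∎

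The next two lemmas supply the mechanism behind the training limit. The first holds whatever the shapes of the cells.

**Lemma A.3:** Let $X'\subset\mathbb R^N$ be a cube and $S=X'\times[h,h+1]$. Let $f>0$ and $\phi$ be smooth on $X'$, with $\phi$ convex and with nonnegative outward normal derivative. Put
$$G=-\operatorname{tr}\nabla^2\phi-\nabla\phi\cdot\nabla\log f-2\lambda_{\max}(\nabla^2\phi).$$
For any codebook in $S$, let $\xi(z)$ be the input part of the winner of $z=(x,y)$. Then, for $0\le\gamma\le1$,
$$\int_S[\phi(\xi+\gamma(x-\xi))-\phi(\xi)]\,f(x)\,dz\ \ge\ \gamma\int_S\big(G-C_\phi\max_Sd\big)\,uf\,dz ,$$
where $C_\phi$ depends only on $\phi$.

**Proof of Lemma A.3:**

Let $v=x-\xi$. Then $v=\nabla_xu$ almost everywhere, and $|v|^2\le2u$. By convexity, the bracket is at least $\gamma\nabla\phi(x-v)\cdot v$. By Taylor's formula,
$$\nabla\phi(x-v)\cdot v\ge\nabla\phi(x)\cdot\nabla_xu-2\lambda_{\max}(\nabla^2\phi(x))\,u-C_\phi\,d\,u .$$
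Multiply by $f$ and integrate the first term by parts in $x$. The boundary term is nonnegative. ∎

**Lemma A.4:** Let $L\ge4$. Put $\ell=1$ if $N\ge2$, and $\ell=\sqrt L$ if $N=1$. Let $X'=[-3\ell,3\ell]^N$ and $O=\{2\ell\le|x|\le3\ell\}$. There are $f,\phi$ as in Lemma A.3, with $\phi\ge0$ vanishing near the origin, such that:

(a) $G\ge-6/L$ on $X'$. On $O$, $G\ge2/\ell$ and $f\ge c$. Also $\operatorname{vol}O\ge c\ell$.

(b) $\phi(x)\ge\ell/2$ whenever $|x|\ge3\ell/2$.

(c) $\int_{X'} f^{1-2/D}\le C\ell$, $\ \int_{X'}\phi f\le CL$, and $\int_{X'} f\ge ce^{2L}$.

The constants depend only on $N$.

**Proof of Lemma A.4:**

Choose three smooth nondecreasing functions on $[0,\infty)$, the first two independent of $L$:

- $b(r)=r$ if $N\ge2$. If $N=1$, then $b(r)=r$ on $[0,1]$ and $b=2$ on $[2,\infty)$.
- $\omega=0$ on $[0,1]$, and $\omega'\ge1$ on $[2,3]$.
- $\chi=0$ on $[0,e^{-L}]$, $\chi=1$ on $[1,\infty)$, and $r\chi'(r)\le2/L$.

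With $r=|x|$, set
$$\phi(x)=\int_0^rb(s)\chi(s)\,ds,\qquad f(x)=b(r)^{-N-2}e^{-\omega(r/\ell)}\quad(r\ge e^{-L}).$$
Extend $f$ smoothly to $r<e^{-L}$ with $0<f\le r^{-N-2}$. The radial derivative of $\phi$ is nonnegative and nondecreasing, so $\phi$ meets the requirements of Lemma A.3.

For $N\ge2$, the Hessian of $\phi$ has the eigenvalue $\chi+r\chi'$ once and the eigenvalue $\chi$ with multiplicity $N-1$. For $N=1$, it equals $b'\chi+b\chi'$. In both cases,
$$G=-3b\chi'+\ell^{-1}b\chi\,\omega'(r/\ell).$$
Since $b=r$ wherever $\chi'\ne0$, and $b\ge2$ on $O$, this gives (a). Part (b) follows from $b\chi\ge1$ on $[1,\infty)$.

For $N=1$, the first integral in (c) equals $6\ell$. For $N\ge2$, it is bounded independently of $L$ because
$$(N+2)(1-2/D)=N-2/(N+1)<N .$$
In the second integral, $\phi f\le r^{-N}$ on $e^{-L}\le r\le1$, which contributes at most $CL$. The region $r\ge1$ contributes at most $C\ell^2\le CL$. The third bound follows by integrating $r^{-N-2}$ over $e^{-L}\le r\le1$. ∎

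**Proof of Theorem 1:**

Under (i), Lemma A.2 gives $E\hat\varepsilon_n^{\,2}\le C(1+T_n)m^{-1-2/D}\to0$. Lemma A.1, with $k=m$ and $z_j'=w_j$, then gives (ii) and (iii).

Now suppose (i) fails. Pass to a subsequence on which $T_n\ge\tau m^{1+2/D}$ for some $\tau>0$.

*1) The law.* Take $f,\phi$ from Lemma A.4, with $L$ to be fixed in Step 3. AVQ commutes with dilations of $\mathbb R^D$, so we may use $X'$ as the input cube. Put
$$Z=\int f,\qquad \bar\phi=\frac1Z\int\phi f,\qquad \varepsilon_0=\frac{\bar\phi}{\max\phi}\le1,\qquad h=2+\operatorname{diam}(X'\times[0,1]).$$
Let $P$ be the equal mixture of the following two laws:

- the law with density $f(x)/Z$ on the upper slab $S=X'\times[h,h+1]$;
- the law on the lower slab $X'\times[0,\varepsilon_0]$ under which $x$ has density $f(\phi+\bar\phi)/(2Z\bar\phi)$, and $y$ is uniform and independent of $x$.

Given $x$, the upper slab has probability $\pi=2\bar\phi/(\phi+3\bar\phi)$. Hence
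$$\theta^*=(h+\tfrac12)\pi+\tfrac12\varepsilon_0(1-\pi).\tag{A.2}$$
This surface is smooth, and Assumption 1.1 holds.

With probability tending to one, each slab contains a seed. The slabs are convex, and their distance exceeds their diameters. On that event every observation is won within its own slab, and no vector leaves its slab.

Put $M=m/(2Z)$, and define
$$\mathcal E_t=\int_Su_tf\,dz=2Z\,U^S(w(t)),\qquad \Phi_t=\frac1m\sum_{j:\,w_j\in S}\phi(\xi_j(t)).$$

*2) The quantization error stays small.* At time zero, for $z$ in the interior of $S$,
$$\Pr\big(M^{1/D}d(z)>r\big)=\big[1-P(\text{ball of radius }rM^{-1/D}\text{ about }z)\big]^m\to e^{-v_Df(x)r^D},$$
where $v_D$ is the volume of the unit ball. These probabilities are at most $e^{-c_Lr^D}$, uniformly in $z\in S$ and $m$. The same computation with two balls shows asymptotic independence at distinct points.

By dominated convergence, the mean of $M^{2/D}\mathcal E_0$ tends to $\frac12\Gamma(1+2/D)v_D^{-2/D}\int f^{1-2/D}$, and its variance tends to zero. By Lemma A.4(c), there is a $C_1$ depending only on $N$ such that
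$$\mathcal E_0\le C_1\ell M^{-2/D}$$
with probability tending to one. We condition on seeds that satisfy this bound and meet both slabs.

Let $\zeta$ be the first time at which $\mathcal E_t>2C_1\ell M^{-2/D}$. The function $d$ is 1-Lipschitz and $f$ is bounded below. There is therefore a nonrandom $\eta_m\to0$ such that, before $\zeta$, both $\max_Sd$ and the probabilities of the upper cells are at most $\eta_m$.

Apply (A.1) with $B=S$ to the steps whose observation lies in $S$. The other steps leave $U^S$ unchanged. Before $\zeta$, Cauchy–Schwarz gives $|F_j^S|^2\le2\eta_mU^S$. The linear term in (A.1) thus has nonpositive conditional mean, and conditional second moment at most $4\gamma^2\eta_m(U^S)^2$. The quadratic term is nonnegative, with conditional mean at most $\gamma^2\eta_mU^S$.

Since $Q<\infty$, the inequalities of Doob and Markov show that the largest increase of $\mathcal E$ over $\mathcal E_0$, up to and including time $\zeta$, is $o_P(M^{-2/D})$. Hence $\Pr(\zeta<\infty)\to0$.

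*3) The drift of $\Phi$.* Let $A=2^{N+3}$. Suppose that $t<\zeta$ and $\Phi_t\le A\bar\phi$. In this step, $c$ and $C$ depend only on $N$.

By Lemma A.4(b) and (c), at most $2Am\bar\phi/\ell\le CML/\ell$ upper vectors have $|\xi_j|\ge3\ell/2$. Balls of radius
$$r=c\,(\ell^2/(ML))^{1/D}$$
about these vectors cover at most half of $O\times[h,h+1]$. For large $m$ we have $r<\ell/2$, so $d\ge r$ on the uncovered part. By Lemma A.4(a),
$$\int_SGuf\,dz\ge\big[c(\ell^2/L)^{2/D}-12C_1\ell/L\big]M^{-2/D}.$$

For $N\ge2$ the bracket is $cL^{-2/D}-C/L$, with $2/D<1$. For $N=1$ it is $c-C/\sqrt L$. In both cases it exceeds $2/L$ when $L$ is large. For fixed $L$, the remaining term in Lemma A.3 is at most $C_\phi\eta_m\mathcal E_t=o(M^{-2/D})$. Since $P$ has density $f/(2Z)$ on $S$, we obtain, for large $m$,
$$E[\Phi_{t+1}-\Phi_t\mid\text{past}]\ge\gamma_{t+1}\,v\,m^{-1-2/D},\qquad v=(2Z)^{2/D-1}/L .\tag{A.3}$$
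By Lemma A.4(c), $v/\bar\phi\ge cZ^{2/D}/L^2\to\infty$ as $L\to\infty$. Fix $L$ so large that (A.3) holds and $v\tau\ge A\bar\phi$.

*4) The final codebook.* Each step changes $\Phi$ by at most $C\gamma_t/m$. The martingale part of $\Phi$ therefore tends to zero in probability, uniformly in time. Work on the event $\zeta=\infty$.

If $\Phi_t\le A\bar\phi$ throughout training, then by (A.3) the conditional mean increments add up to at least $v\tau\ge A\bar\phi$. Otherwise, consider the last time during training at which $\Phi_t>A\bar\phi$. The next step, if there is one, loses at most $C/m$, and all later conditional mean increments are nonnegative. In either case,
$$\Phi_{n-m}\ge A\bar\phi-o_P(1).\tag{A.4}$$
The function $\phi1_S$ is continuous on the union of the slabs, and its $P$-integral is $\bar\phi/2$. Thus (ii) fails.

*5) The regression surface.* Let $K_\sigma$ be the $N(0,\sigma^2I)$ density. There is a $\sigma_0>0$ such that
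$$\int_{X'}\phi(x)K_\sigma(x-\xi)\,dx\ge2^{-N}\phi(\xi)-\bar\phi\qquad(\xi\in X',\ \sigma\le\sigma_0).$$
Suppose that $\sigma\le\sigma_0$ and $\|\hat\theta_n-\theta^*\|\le\varepsilon_0$. By (A.2),
$$\phi\,\hat\theta_n\le(2h+\tfrac52)\bar\phi\le4h\bar\phi .$$
Multiply by $m^{-1}\sum_jK_\sigma(x-\xi_j)$ and integrate over $X'$. This gives
$$\frac1m\sum_j\beta_j\int_{X'}\phi(x)K_\sigma(x-\xi_j)\,dx\le4h\bar\phi .$$
All $\beta_j$ are nonnegative, and the upper ones are at least $h$. Hence $\Phi_{n-m}\le5\cdot2^N\bar\phi$. By (A.4), the probability of this tends to zero.

It remains to treat $\sigma\ge\sigma_0$. In (1), replace the weighted codebook by any probability measure on the slabs, and let $1/\sigma$ range over $[0,1/\sigma_0]$. The resulting functions are real-analytic, and they form a compact subset of $C(X')$. The surface $\theta^*$ is constant near the origin but not everywhere, so it has positive distance from this set. This proves the last assertion of the theorem, and (iii) fails. ∎

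**Proof of Theorem 2:**

Let $P_n$ be the empirical law, and let $W_2$ be the quadratic Wasserstein distance. Since $d$ is 1-Lipschitz,
$$\tilde\varepsilon_n=\Big(\int d^2\,dP_n\Big)^{1/2}\le(2U)^{1/2}+W_2(P_n,P).$$
The first term tends to zero in probability by Lemma A.2. The second tends to zero almost surely, because $P_n\to P$ weakly with convergence of second moments. Now apply Lemma A.1 with $k=n$ and $z_t'=q(z_t)$. ∎

For Theorem 3 we show that a codebook without holes cannot be nearly stationary, and that AVQ is nearly stationary most of the time.

**Lemma A.5:** Under Assumptions 1.1 and 3.1, there are $R_0,r_0,c>0$, and an $A\ge1/2$ depending only on $\alpha$, with the following property. Every codebook of $m$ vectors with $d\le r_0$ on $B_0=X\times[R_0,8R_0]$ satisfies $|F|\ge cm^{-A}$.

**Proof of Lemma A.5:**

Since $\alpha<2$, we can choose $b$ with $\alpha-1<b<(1+\alpha)/3$. Then choose $\eta\in(0,1/4)$ so small that
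$$\lambda=1+b-\alpha-\eta>0,\qquad 1+\alpha-\eta-\frac{3b}{1-\eta}\ge\eta .$$
Let $p(x,y)=g(y-\theta^*(x))$. Take $R_0\ge1$ so large that $\operatorname{diam}X\le\eta R_0$ and
$$|y\,\partial_yp/p+1+\alpha|\le\eta\qquad(x\in X,\ y\ge R_0).$$
In this region $p\ge cy^{-1-\alpha-\eta}$. We shall take $r_0\le\eta R_0$.

Put $R^*=8R_0m^{2/\lambda}$. Let $R$ be the largest number in $[8R_0,R^*]$ such that $d(x,y)\le\eta y$ on $X\times[R_0,R]$. Define a continuous function $\psi$ that vanishes on $(-\infty,2R_0]$, is affine on $[2R_0,3R_0]$, and equals $\min(y,R/2)^b$ for $y\ge3R_0$. Put
$$\Lambda(y)=\sup_{|s-y|\le\eta y}\psi'(s)\quad\text{for }R_0\le y\le R,\qquad \Lambda(y)=0\quad\text{otherwise}.$$

Fix $x$, and let $\beta(y)$ be the output part of the winner of $(x,y)$. This function is nondecreasing, and $\partial_yu=y-\beta$ for almost every $y$. We claim that
$$\psi(\beta)(y-\beta)\ge\psi(y)\,\partial_yu-2\Lambda u .\tag{A.5}$$
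On $[R_0,R]$, this follows from $|y-\beta|\le\eta y$ and $(y-\beta)^2\le2u$. For $y<R_0$, monotonicity gives $\beta\le2R_0$. For $y>R$, it gives $\beta\ge R/2$. In both of these cases $\psi(\beta)=\psi(y)$, which proves the claim.

For $y\ge4R_0$ we have $\psi'\le b\psi/y$ and $\Lambda\le b\psi/((1-\eta)y)$. Therefore
$$-\partial_y(\psi p)-2\Lambda p\ge\eta\,\psi p/y .$$
The left side vanishes for $y<R_0$. On $[R_0,4R_0]$ it is bounded independently of $R$, and there $u\le r_0^2/2$. On $[R,2R]$ we have $\psi p/y\ge cR^{\lambda-3}$.

Multiply (A.5) by $p$, integrate by parts in $y$, and then integrate in $x$. The boundary term at $+\infty$ is nonnegative. Writing $F_{j,y}$ for the output component of $F_j$, we obtain
$$\sum_j\psi(\beta_j)F_{j,y}\ge cR^{\lambda-3}\int_X\int_R^{2R}u\,dy\,\mu(dx)-Cr_0^2 ,\tag{A.6}$$
with constants independent of $r_0$ and $R$.

If $R<R^*$, then $d(x_0,R)=\eta R$ for some $x_0$. The Lipschitz property gives $d\ge\eta R/2$ on $X\times[R,R+\eta R/4]$, so the double integral is at least $cR^3$.

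If $R=R^*$, note that at least half of $[R,2R]$ lies at distance $R/(4m)$ or more from all the $\beta_j$. The double integral is then at least $cR^3/m^2$.

In both cases the first term on the right of (A.6) is at least a constant $c'>0$. Choose $r_0$ with $Cr_0^2\le c'/2$. Then $c'/2\le(R^*)^b\sqrt m\,|F|$, which proves the lemma with $A=2b/\lambda+1/2$. ∎

**Lemma A.6:** Let Assumption 1.2 hold, and suppose $E|z|^s<\infty$ for some $s\in(1,2)$. Put $\nu=(s-1)^2/4$. Whenever $T=\gamma_1+\dots+\gamma_k\ge m$,
$$\sum_{t=1}^k\gamma_t\,E\min\big(|F(t-1)|^2,1\big)\le CT^{1-\nu}.$$

**Proof of Lemma A.6:**

Let $B=\{|z|\le Y\}$, where $Y\ge1$ and $P(B)\ge1/2$. Put $H=\min(U^B,3Y^2)$. If $U^B\ge3Y^2$, a step cannot increase $H$.

Suppose instead that $U^B<3Y^2$, as is the case whenever $d(0)\le Y$. Then $d<4Y$ somewhere on $B$, so $d(z)\le|z|+5Y$ everywhere. Hence
$$|F_j^B|\le6Y,\qquad |F-F^B|\le CY^{1-s},\qquad E[\,|\Delta|^s\mid\text{past}]\le C\gamma^sY^s .$$
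By (A.1) and the bound $H'\le3Y^2$,
$$H'-H\le-\Delta\cdot F_J^B+\min\big(\tfrac12|\Delta|^2,\ 3Y^2+6Y|\Delta|\big)\le-\Delta\cdot F_J^B+CY^{2-s}|\Delta|^s .$$
The conditional mean of $\Delta\cdot F_J^B$ is $\gamma F\cdot F^B\ge\frac\gamma2(|F|^2-|F-F^B|^2)$. By Hölder's inequality, $\sum_{t\le k}\gamma_t^s\le T^{2-s}Q^{s-1}$. Summing over the steps therefore gives
$$\sum_t\gamma_tE\big[|F(t-1)|^2\,1\{d_{t-1}(0)\le Y\}\big]\le C\big(Y^2+TY^{2-2s}+Y^2T^{2-s}\big).$$

For the remaining times, note that $|w_J'|\le(1-\gamma)|w_J|+\gamma|z|$ and $|w_J|\ge d(0)$. Summing the changes in $\sum_j|w_j|$ gives
$$\sum_t\gamma_tE\,d_{t-1}(0)\le(m+T)E|z| .$$
By Markov's inequality, $\sum_t\gamma_t\Pr(d_{t-1}(0)>Y)\le CT/Y$. Take $Y$ to be a suitable constant times $T^{(s-1)/4}$, and add the two bounds. ∎

**Proof of Theorem 3:**

Take $A$ from Lemma A.5, and take $\nu$ from Lemma A.6 with $s=(1+\alpha)/2$. Set $\kappa=\nu/(2A+2)$.

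*(a)* Let $F^{(i)}$ be the value of $F$ for the final codebook at sample size $i$. Put $t(i)=i-m(i)$ and $\Gamma_n=\gamma_1+\dots+\gamma_n$. Then $m(n)\le\Gamma_n^\kappa$ for large $n$, so $\Gamma_n\to\infty$.

Fix $n_0$. The pairs $(m(i),t(i))$ are distinct. Applying Lemma A.6 with $k=n$ to each codebook size up to $m(n)$ gives
$$\sum_{i=n_0}^n\gamma_{t(i)+1}E\min\big(|F^{(i)}|^2,1\big)\le C\Gamma_n^{1+\kappa-\nu}.$$
Since $m$ is nondecreasing, $t(i+1)\le t(i)+1$. Thus $t(i)$ takes every value between $t(n_0)$ and $t(n)$, and for large $n$,
$$\sum_{i=n_0}^n\gamma_{t(i)+1}\ge\Gamma_n-n_0-m(n)\ge\Gamma_n/2 .$$
Consequently some $i\in[n_0,n]$ satisfies
$$m(i)^{2A}E\min\big(|F^{(i)}|^2,1\big)\le C\Gamma_n^{(2A+1)\kappa-\nu}.$$

The right side tends to zero, and $n_0$ is arbitrary. There is therefore a nonrandom subsequence along which $m^A|F|\to0$ almost surely. By Lemma A.5, eventually $\max_{B_0}d>r_0$ along it. Balls of radius $r_0/2$ centered in $B_0$ have $P$-probability bounded below. Every law carried by the codebook thus stays a fixed Prokhorov distance from $P$. This proves (a).

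*(b)* Suppose that $\tilde\theta_n$ is consistent. Pass to a further subsequence, and fix an outcome on which all of the following hold:

- $\sigma\to0$ and $\|\tilde\theta_n-\theta^*\|\to0$;
- $\sum_j|F_j|\le\sqrt m\,|F|\to0$, and eventually $\max_{B_0}d_n>r_0$;
- $P_n\to P$ weakly, with convergence of the integrals of $|z|$.

Expectations now refer to a fresh point $z=(x,y)$ with law $P$. We derive a contradiction in three steps.

*1) A limiting codebook.* Taking the inner product of each $F_j$ with $-w_j/|w_j|$ (read as zero if $w_j=0$) gives $\sum_j|F_j|\ge d_n(0)-E|z|$. So $d_n(0)$ is bounded. Along a further subsequence, $d_n\to d$ locally uniformly, and $\max_{B_0}d\ge r_0$. Put $u=d^2/2$.

The function $|z|^2/2-u_n(z)$ is a maximum of affine functions, and $q_n(z)$ is one of its subgradients at $z$. Subgradients of convergent finite convex functions converge at points where the limit is differentiable [15, Theorem 24.5]. Hence, for almost every $z$,
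$$z_n'\to z\quad\text{implies}\quad q_n(z_n')\to q(z):=z-\nabla u(z).\tag{A.7}$$
In particular, $d(q(z))=0$ and $d(z)=|z-q(z)|$. We also have $|q_n(z)|\le2|z|+C$.

For bounded continuous $\varphi$,
$$\big|E[\varphi(q_n)(z-q_n)]\big|\le\sup|\varphi|\,\sum_j|F_j|\to0 .$$
By dominated convergence, $E[z\mid q]=q$. Write $q=(\xi,\beta)$.

*2) Consistency forces $\xi=x$.* Let $\varphi$ be continuous, with compact support in the interior of $X$. By (1),
$$\Big|\sum_ja_j\int_X\varphi(x)[\beta_j-\theta^*(x)]K_\sigma(x-\xi_j)\,dx\Big|\le\|\varphi\|\,\|\tilde\theta_n-\theta^*\|\to0 .$$
The measure $\sum_ja_j\delta_{w_j}$ is the image of $P_n$ under $q_n$. By (A.7) and the extended continuous mapping theorem, it converges weakly to the law of $q$. The bound on $|q_n|$ makes its first moments uniformly integrable. Also, the convolutions of $\varphi$ and $\varphi\theta^*$ with $K_\sigma$ converge uniformly. Hence
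$$E\big[\varphi(\xi)(\beta-\theta^*(\xi))\big]=0 .$$

The point $\xi=E[x\mid q]$ lies in the interior of $X$ almost surely. Letting $\varphi$ increase to 1, we get
$$E\theta^*(\xi)=E\beta=Ey=E\theta^*(x).$$
This is equality in Jensen's inequality. Strict convexity gives $\xi=x$ almost surely.

*3) The hole is then impossible.* The law $P$ is equivalent to Lebesgue measure on $X\times\mathbb R$, so $\nabla_xu=0$ almost everywhere there. On that set, $d$ and $\beta=y-\partial_yu$ depend only on $y$, and $\beta$ is nondecreasing.

Since $d$ is not identically zero, there is a $y_0$ such that $b_0=\beta(y_0)$ satisfies $d(b_0)=0$ and $d(y_0)=|y_0-b_0|>0$. The Lipschitz property forces $d(y)=|y-b_0|$ between these two points. Thus $I=\{y:\beta(y)=b_0\}$ is, up to a null set, an interval of positive length.

Define
$$H(s)=\int_I(y-b_0)\,g(y-s)\,dy .$$
The identity $E[y-\beta\mid x,\beta]=0$ gives $H(\theta^*(x))=0$ for almost every $x$. The function $H$ is real-analytic, being built from antiderivatives of $g(e)$ and $e\,g(e)$. The range of $\theta^*$ is a nondegenerate interval, so $H\equiv0$.

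If $I$ is unbounded, then $|H(s)|\to\infty$ as $s$ tends to infinity within $I$, a contradiction. If $I$ is bounded, take Fourier transforms. The transform of $g$ is nonzero near the origin, so the transform of $(y-b_0)1_I$ vanishes there. That transform is entire, so $(y-b_0)1_I=0$ almost everywhere, again a contradiction. This proves (b). ∎
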